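# A Width Parameter That Classifies the Sign Patterns of Integer Linear Systems up to Bounded Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which sign patterns of a matrix $A$ make it easy to find $x\in\{0,\dots,d-1\}^n$ with $Ax\ge b$. Kimura and Makino defined an index $\eta$ and showed that $\eta\le1$ suffices for pseudo-polynomial time. Their hardness result concerns whole level sets of $\eta$ and leaves individual patterns unclassified.

We define a width $w(S)$ of a sign pattern $S$, which is zero exactly when $\eta\le1$. A *$c$-lift* of $S$ has at most $c$ copies of each variable and any number of rows modelled on rows of $S$. We show the following.

- Systems with pattern $S$ are solvable in time $(nd)^{O(w(S))}$ times a polynomial, even if each variable has a list of allowed values.
- For every $S$ of large width $w$, the 24-lifts of $S$ express 3-SAT with $w^{\Omega(1)}$ clauses, and its $O(\log^3w)$-lifts express 3-SAT with $\Omega(w)$ clauses.
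- Assume $\mathrm{FPT}\ne\mathrm{W}[1]$ and fix $c\ge24$. Systems with lists on the $c$-lifts of a recursively enumerable class are pseudo-polynomially solvable if and only if the class has bounded width.

For systems without lists, and assuming $\mathrm P\ne\mathrm{NP}$, width is the most general tractability index that is stable under lifts and contractions. Without copying of variables, it is NP-hard to tell easy patterns from hard ones.

*Keywords:* Integer linear system, Sign pattern, Complexity index, Directed treewidth, Dichotomy

## 1. Introduction

**Integer linear systems**

An integer linear system (ILS) is given by $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and a domain $D=\{0,\dots,d-1\}$. It asks for $x\in D^n$ with $Ax\ge b$. In a *list system*, each $x_j$ must also lie in a given nonempty set $D_j\subseteq D$. We call an algorithm *pseudo-polynomial* if it uses a number of arithmetic operations polynomial in $n$, $m$ and $d$. Our hardness results use only polynomially bounded integers.

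Two kinds of restriction on the sign pattern of $A$ are known to give such algorithms. The first kind restricts the form of the rows, as in Horn systems and systems with two variables per inequality (TVPI). Kimura and Makino [13] unified these cases, extending an index for SAT [1]. Their index $\eta$ is the minimum over $\alpha\in[0,1]^n$ of
$$\max_i\Big(\sum_{j:a_{ij}>0}\alpha_j+\sum_{j:a_{ij}<0}(1-\alpha_j)\Big).$$
They proved that ILS is pseudo-polynomially solvable for $\eta\le1$, and strongly NP-hard on each nonempty level set above 1.

The second kind restricts the *primal graph*, in which two variables are adjacent if they share a row. Bounded treewidth suffices [9]. For arbitrary constraints it is also necessary, unless $\mathrm{FPT}=\mathrm W[1]$ [7, 8]. For SAT, small sets of variables whose deletion gives $\eta\le1$ have been studied [6], as have backdoor sets of bounded treewidth [5].

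Many patterns with $\eta>1$ are therefore easy, and so are many patterns of large treewidth. We look for one parameter that gives an upper bound and a lower bound for every pattern.

**A width parameter for sign patterns**

Let $V=\{1,\dots,n\}$. The *literals* of $j\in V$ are $x_j$ and $\bar x_j=d-1-x_j$. For $X\subseteq V$, let $L(X)$ be the set of literals of $X$. We identify row $i$ of the pattern $S=\operatorname{sgn}(A)$ with the set
$$\{x_j:a_{ij}>0\}\cup\{\bar x_j:a_{ij}<0\}.$$
An inequality stays true when the literals of its row increase. We write $S-X$ for $S$ with the columns in $X$ deleted.

The digraph $\Gamma$ on $L(V)$ has an arc $\bar\ell\to\ell'$ whenever $\ell$ and $\ell'$ are distinct literals of one row. A *core* of $S-X$ is a set $C\subseteq V\setminus X$ such that $L(C)$ is a strong component of $\Gamma-L(X)$. A core is *hard* if some row has at least three variables in it.

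**Definition 1.** A *haven of order $k$* assigns to every $X\subseteq V$ with $|X|\le k$ a hard core $\beta(X)$ of $S-X$, so that $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$. The *width* $w(S)$ is the least $k\ge0$ such that $S$ has no haven of order $k$.

We use two operations on patterns.

- A pattern $S'$ is a *$c$-lift* of $S$ if some map from its variables to $V$, with fibres of size at most $c$, sends every row of $S'$ injectively into a row of $S$ and preserves signs. A 1-lift can only repeat rows and delete rows, columns or entries.
- Suppose that $\ell$ occurs only in a row $K\cup\{\ell\}$, that $\bar\ell$ occurs only in a row $\{\bar\ell,\ell'\}$, and that the variable of $\ell'$ does not occur in $K$. *Contracting* $\ell$ replaces these two rows by $K\cup\{\ell'\}$ and deletes the variable of $\ell$. We say that $S$ *contracts to* every pattern obtained by such steps and by negating or renaming columns.

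**Main results**

**Theorem 1.** *A list system with pattern $S$ can be solved in time $(nd)^{O(w(S))}(n+m+d)^{O(1)}$.*

The algorithm needs neither $w(S)$ nor a decomposition as input.

A *cubic pattern of size $h$* has $h$ rows with three positive entries each and $h$ rows with three negative entries each. It has no other nonzero entries, and every column has exactly one entry of each sign. These patterns express 3-SAT with $\Omega(h)$ clauses (Lemma 9). The next theorem finds all of them in the lifts of any pattern of large width.

**Theorem 2.** *Let $S$ be a pattern and let $Q$ be a cubic pattern of size $h\ge2$.*

1. *If $w(S)>2^{31}(18h)^{27}$, then some 24-lift of $S$ contracts to $Q$.*
2. *If $w(S)>36h$, then some $O(\log^3h)$-lift of $S$ contracts to $Q$.*

A $c$-lift of $S$ has width at most $c\,w(S)$. Hence part 2 matches the exponent of Theorem 1 up to a polylogarithmic factor, for every pattern. Part 1 gives a dichotomy that needs no closure assumption on the class.

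**Theorem 3.** *Assume $\mathrm{FPT}\ne\mathrm W[1]$. Let $\mathcal C$ be a recursively enumerable class of patterns, and fix $c\ge24$. List systems whose pattern is a $c$-lift of a member of $\mathcal C$ are pseudo-polynomially solvable if and only if $\mathcal C$ has bounded width.*

For systems without lists, consider any index $\xi$ that maps patterns to $[0,\infty]$. Call $\xi$ *sufficient* if ILS is pseudo-polynomially solvable on $\{\xi\le s\}$ for each finite $s$. Call $\xi$ *stable* if

- $\xi(S')\le\xi(S)$ whenever $S$ contracts to $S'$, and
- for each finite $s$, it is bounded on the 2-lifts of the patterns in $\{\xi\le s\}$.

The number of variables and primal treewidth have both properties. So does the index that is $0$ for $\eta\le1$ and $\infty$ otherwise.

**Theorem 4.** *Width is stable and sufficient. If $\mathrm P\ne\mathrm{NP}$ and $\xi$ is stable and sufficient, then width is bounded on $\{\xi\le s\}$ for each finite $s$.*

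Theorem 3 fails for $c=1$, and there is an obstacle to repairing it. Small width can be distinguished from large width in polynomial time (Lemma 10), whereas easy and hard patterns cannot be efficiently distinguished for $c=1$ unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.** *There is a class $\mathcal T$ of patterns with the following properties.*

1. *List systems given as 1-lifts of members of $\mathcal T$ are pseudo-polynomially solvable.*
2. *It is NP-hard to distinguish members of $\mathcal T$ from patterns whose 1-lifts contract to all cubic patterns of some size $h=\Omega(n^{1/3})$.*

Several ingredients come from earlier work. The description of $\eta\le1$ by strong components is due to Boros, Hammer and Sun [2]. Definition 1 adapts the havens of [10, 19]. Lemma 3 uses the uncrossing method of Robertson and Seymour [18], in the abstract form of Diestel and Oum [3]. Lemma 4 is an autarky argument in the spirit of [16].

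Lemma 7 uses path systems as in [11], and the distinction between sparse and dense pairs of linkages from [17]. Its closest precedent is the theorem of Masařík, Pilipczuk, Rzążewski and Sorge [15] on brambles of constant congestion. We need a structure attached to a prescribed haven, so we give a direct proof. Lemma 8 uses the cut-matching game [12, 14].

Section 2 collects basic properties of width. Section 3 proves Theorem 1, and Section 4 proves Theorems 2–4. Section 5 treats the case $c=1$.

## 2. Preliminaries

For a vector $u$, let $u(\ell)$ be the value of the literal $\ell$. All vectors are assumed to respect the lists. For a set $Y$ of literals, $V(Y)$ is the set of their variables. A vertex set of a digraph is *closed* if no arc leaves it.

Note that $\ell\to\ell'$ is an arc of $\Gamma$ if and only if $\bar\ell'\to\bar\ell$ is. Thus a strong component of $\Gamma-L(X)$ that contains a complementary pair is the literal set of a core.

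**Lemma 1** (essentially [2, 13]). *We have $w(S)=0$ if and only if $\eta(S)\le1$. List systems of width 0 are pseudo-polynomially solvable.*

*Proof.* Width 0 means that $S$ has no hard core. If $\eta\le1$, give $x_j$ weight $\alpha_j$ and $\bar x_j$ weight $1-\alpha_j$, for an optimal $\alpha$. Weights do not increase along arcs, so they equal $1/2$ on cores. Hence no core is hard.

Conversely, suppose that no core is hard. Order the strong components topologically, and let $H$ be the set of literals that come strictly after their complements. Each variable lies in a core or has exactly one literal in $H$. By the symmetry of $\Gamma$, the set $H$ is closed, and every arc leaving a core enters $H$. Thus, apart from literals of $H$, a row contains either

- (a) exactly one literal $\bar\ell$, with $\ell\in H$, or
- (b) at most two literals, which belong to one core.

Weight 0 on $H$ and weight $1/2$ on cores show that $\eta\le1$.

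To solve a list system, start with all literals of $H$ at their largest allowed values. While a row of type (a) is violated, lower its literal $\ell$ to the next allowed value. Report infeasibility if there is none. The current values are always upper bounds on every solution. Rows of type (b) only benefit from large values on $H$, so we may fix the final values.

Each remaining row has at most two free literals $\ell,\ell'$. It is the conjunction of the clauses $(\ell>p)\vee(\ell'>q)$ over its violating pairs $(p,q)$. The order of $D$ and the lists are implications between such threshold statements. We are left with a 2-SAT instance. ∎

For $Z\subseteq V$, the *torso* on $Z$ joins two variables of $Z$ if the primal graph has a path between them with no inner vertex in $Z$.

**Lemma 2.**

1. *If $S'$ is a $c$-lift of $S$, then $w(S')\le c\,w(S)$.*
2. *If $S$ contracts to $S'$, then $w(S')\le w(S)$.*
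3. *If $\eta(S-Z)\le1$ and the torso on $Z$ has treewidth $k$, then $w(S)\le k+1$.*

*Proof.* (1) The lift map $\pi$ sends arcs to arcs and is injective on rows. Let $\beta'$ be a haven of order $ck$ in $S'$. Then $\pi(\beta'(\pi^{-1}X))$ lies in a hard core of $S-X$, and these cores form a haven of order $k$.

(2) Consider one contraction, with the notation of Section 1, and let $\beta'$ be a haven of $S'$. Obtain $X'$ from $X$ by replacing the variable of $\ell$, if present, by that of $\ell'$.

If $L(\beta'(X'))$ spans a new arc $\bar p\to\ell'$ with $p\in K$, then the path $\bar p\to\ell\to\ell'$ is present in $\Gamma-L(X)$. The same holds for the mirror arc. So $\beta'(X')$ lies in a core of $S-X$. This core is hard, since $\ell$ can replace $\ell'$ in a triple from the new row. These cores form a haven of the same order.

(3) Every hard core of $S-X$ meets $Z$, by Lemma 1, and is connected in the primal graph. A haven of order $k+1$ would therefore give nested nonempty connected sets $\beta(X)\cap Z$ in the torso minus $X$, for $X\subseteq Z$. A robber could use them to evade $k+1$ cops, which is impossible at treewidth $k$ [19]. ∎

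Part 3 covers bounded treewidth, bounded deletion distance to $\eta\le1$, and their combination. Bounded width is strictly more general.

**Example 1.** Take variables $y_1,\dots,y_r$ and $z_1,\dots,z_r$. For each $i\le r-2$, take all eight sign vectors on $y_i,y_{i+1},y_{i+2}$, each extended by $\bar z_1,\dots,\bar z_r$. Add all rows $\{z_i,\bar z_j\}$ with $i\ne j$.

The cores are those of the $y$-part, so $w\le3$. However, every set $Z$ with $\eta(S-Z)\le1$ contains at least $\lfloor r/3\rfloor$ of the $y_i$, and its torso has a clique of that size.

## 3. Integer linear systems with small width

### 3.1. Decompositions

A *separation* is a map $f:L(V)\to\{-1,0,1\}$ such that no arc goes from a literal of value $1$ to one of value $-1$. Put $R(f)=f^{-1}(1)$ and $B(f)=f^{-1}(0)$. The *order* of $f$ is $|f|=|B(f)|$. Let $C(f)$ be the set of variables with both literals in $R(f)$.

Separations are closed under pointwise minimum $\wedge$ and maximum $\vee$, and
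$$|f\wedge g|+|f\vee g|=|f|+|g|.\tag{1}$$
Define $f^*(\ell)=-f(\bar\ell)$. By the symmetry of $\Gamma$, this is an involution on separations. It reverses $\le$ and satisfies $|f^*|=|f|$. Let $\top\equiv1$ and $\bot=\top^*$.

Call $f$ *easy* if no row has three variables in $C(f)$. Anything below an easy separation is easy. If $f\le f^*$, then $C(f)=\emptyset$, so $f$ is easy.

A *star* is a triple $(f_1,f_2,f_3)$ with $f_i\le f_j^*$ for all $i\ne j$ and
$$C(f_1^*)\cap C(f_2^*)\cap C(f_3^*)=\emptyset.\tag{2}$$

Let $w=w(S)$, and let $\mathcal S$ be the set of separations of order at most $2w$. For $\mathcal A\subseteq\mathcal S$, a *derivation from $\mathcal A$* is a rooted binary tree labelled by members of $\mathcal S$ such that

- the labels of the leaves lie in $\mathcal A$, and
- if a node has label $f$ and its children have labels $f_1,f_2$, then $(f_1,f_2,f^*)$ is a star.

The label of the root is *derivable* from $\mathcal A$. Labels increase towards the root, and the labels $e,e'$ of two distinct leaves satisfy $e\le e'^*$.

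**Lemma 3.** *The separation $\top$ is derivable from the easy members of $\mathcal S$.*

*Proof.* Suppose not. Let $\mathcal A$ be a maximal down-closed subset of $\mathcal S$ that contains the easy members and from which $\top$ is not derivable. Below, "derivable" refers to $\mathcal A$. We construct a haven of order $w$.

*(i) The separations $f$ and $f^*$ are never both derivable.* Indeed, $(f,f^*,\bot)$ is a star.

*(ii) Let $f$ be derivable, and let $g\le f$ have minimum order among the separations between $g$ and $f$. Then $g$ is derivable.*

Replace each label $e$ in a derivation of $f$ by $e\wedge g$. Since $g\le e\vee g\le f$, equation (1) gives $|e\wedge g|\le|e|$. Hence all labels stay in $\mathcal S$, and the leaves stay in $\mathcal A$. The inequalities of each star persist. So does (2), because no label changes on the literals of $C(e\wedge g)$.

*(iii) For each $f\in\mathcal S$, we have $f\in\mathcal A$ or $f^*\in\mathcal A$.*

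Otherwise choose minimal members $f_1\le f$ and $f_2\le f^*$ of $\mathcal S\setminus\mathcal A$. By maximality, $\top$ has a derivation from $\mathcal A\cup\{f_i\}$. Since $f_i$ is not easy, it labels exactly one leaf.

Walk from the root to that leaf. We claim that $e^*$ is derivable for every label $e$ on the way. At the root, $\bot\in\mathcal A$. For the next step, let $e$ have children $e_1$ on the path and $e_2$ off it. The star $(e^*,e_2,e_1)$ then derives $e_1^*$. Thus $f_1^*$ and $f_2^*$ are derivable.

Choose $g$ of minimum order with $f_1\le g\le f_2^*$; note that $f$ is a candidate. Apply (ii) to $g\le f_2^*$ and to $g^*\le f_1^*$. Both $g$ and $g^*$ are derivable, contrary to (i).

By (i) and (iii), we have $f\in\mathcal A$ if and only if $f^*\notin\mathcal A$, and every derivable separation lies in $\mathcal A$.

*(iv) Let $|X|\le w$ and $B(f),B(g)\subseteq L(X)$. If $f,g\notin\mathcal A$, then $f\wedge g\notin\mathcal A$.*

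By the involution, it suffices to show that $f,g\in\mathcal A$ implies $f\vee g\in\mathcal A$. The triple $(f,\ g\wedge f^*,\ (f\vee g)^*)$ lies in $\mathcal S$ and satisfies the star inequalities. On the literals of $C(f^*)\cap C(f\vee g)$ we have $g\wedge f^*=1$, which gives (2). Hence $f\vee g$ is derivable.

*(v) The haven.* Fix $X$ with $|X|\le w$. For a closed set $R$ of $\Gamma-L(X)$, let $f_{X,R}$ be $0$ on $L(X)$, $1$ on $R$, and $-1$ elsewhere. Its image under the involution has the same form, with closed set $\{\ell\notin L(X):\bar\ell\notin R\}$.

By (iv), there is a smallest closed set $R_X$ with $f_{X,R_X}\notin\mathcal A$. Put $\beta(X)=C(f_{X,R_X})$. This separation is not easy, so $\beta(X)$ contains three variables of a row.

Let $\ell\in L(\beta(X))$, and let $R\subseteq R_X$ be the set reachable from $\ell$ in $\Gamma-L(X)$. If $R\ne R_X$, then $f_{X,R}^*\notin\mathcal A$, so $R_X\subseteq\{p:\bar p\notin R\}$. This contradicts $\bar\ell\in R_X$. Hence all literals of $\beta(X)$ lie in one strong component. That component is contained in $R_X$ and is closed under complementation, so it equals $L(\beta(X))$. Thus $\beta(X)$ is a hard core.

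Finally, let $X\subseteq X'$ with $|X'|\le w$. By (iv), the left side of
$$f_{X,R_X}\wedge f_{X',\emptyset}^*\ \le\ f_{X',R_X\setminus L(X')}$$
is not in $\mathcal A$, so neither is the right side. Therefore $R_{X'}\subseteq R_X$ and $\beta(X')\subseteq\beta(X)$. So $\beta$ is a haven of order $w$, a contradiction. ∎

### 3.2. The algorithm

Two branches of a derivation may share arbitrarily many variables. The next lemma lets us combine their solutions nevertheless.

Let $\Sigma(f)$ be the set of rows that contain a literal $\bar\ell$ with $\ell\in R(f)$. All other literals of such a row are out-neighbours of $\ell$, so $f\ge0$ on them.

**Lemma 4.** *Let $u$ and $v$ be vectors such that $v$ satisfies $\Sigma(f)$ and $v\le u$ on $B(f)$. Then there is a vector $u'$ such that*

1. *$u'(\ell)>u(\ell)$ only for $\ell\in R(f)$, and*
2. *$u'$ satisfies every row that $u$ satisfies, and every row with a variable in $C(f)$.*

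*Proof.* Call $j$ *switched* if it has a literal $\ell\in R(f)$ with $v(\ell)\ge u(\ell)$. Put $u'_j=v_j$ for switched $j$, and $u'_j=u_j$ otherwise. Then part 1 holds, and $u'\ge v$ on $R(f)\cup B(f)$.

Suppose that a row contains $\bar\ell$, where $\ell\in R(f)$ belongs to a switched variable. Then $u'\ge v$ on all literals of this row, so $u'$ satisfies it. This covers every row in which a literal has decreased. It also covers every row that meets $C(f)$, since all variables of $C(f)$ are switched. ∎

For $X\subseteq V$, let $\Sigma_X$ be the set of rows with no variable in a hard core of $S-X$. Once the values on $X$ are fixed, $\Sigma_X$ has width 0. Indeed, a hard core of it would lie in a hard core of $S-X$. So Lemma 1 implements step 1 below.

**Algorithm SOLVE-WIDTH$(k)$**

1. For each $X\subseteq V$ with $|X|\le k$, let $T_X$ be the set of assignments to $X$ that extend to a solution of $\Sigma_X$.
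2. Repeat until nothing changes, for all $X\subseteq Y$ with $|Y|\le k$:
   - delete from $T_Y$ the assignments whose restriction is not in $T_X$;
   - delete from $T_X$ the assignments with no extension in $T_Y$.
3. Accept if $T_\emptyset$ still contains the empty assignment. Otherwise reject.

**Lemma 5.** *The algorithm accepts every feasible system. If $k\ge6w$, it rejects every infeasible system.*

*Proof.* Restrictions of a solution are never deleted, which gives the first statement. For the second, we prove the following by induction along the derivation in Lemma 3.

*Claim.* For each label $f$ and each surviving $a\in T_{V(B(f))}$, some vector $u$ satisfies $\Sigma(f)$ and has $u\le a$ on $B(f)$.

We use one observation. Let $Y\supseteq V(B(f))$, and let $C$ be a core of $S-Y$. If $f\ge0$ on some literal of $C$, then $C\subseteq C(f)$, because $L(C)$ is strongly connected and avoids $B(f)$. This applies in particular when a row of $\Sigma(f)$ meets $C$.

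If $f$ is easy, the observation gives $\Sigma(f)\subseteq\Sigma_{V(B(f))}$, and step 1 supplies $u$.

Now let $f$ have children $f_1,f_2$, and put $Y=V(B(f)\cup B(f_1)\cup B(f_2))$. Then $|Y|\le6w$. Extend $a$ to a member of $T_Y$, and then to a solution $u_0$ of $\Sigma_Y$. By induction, there are solutions $v_i$ of $\Sigma(f_i)$ with $v_i\le u_0$ on $B(f_i)$.

Apply Lemma 4 to $f_1,u_0,v_1$ to obtain $u_1$. If a literal $\ell$ decreases, then $f_1(\bar\ell)=1$, and $f_1\le f_2^*$ gives $f_2(\ell)=-1$. Hence $v_2\le u_1$ on $B(f_2)$. Apply Lemma 4 to $f_2,u_1,v_2$ to obtain $u$.

Only literals of $R(f_1)\cup R(f_2)\subseteq R(f)$ have increased, so $u\le a$ on $B(f)$. The vector $u$ satisfies $\Sigma_Y$. Any other row of $\Sigma(f)$ meets a core $C$ of $S-Y$, and $C\subseteq C(f)$ by the observation. By (2), some $f_i$ is nonnegative on a literal of $C$. So $C\subseteq C(f_i)$, and $u$ satisfies the row by Lemma 4. This proves the claim.

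For $f=\top$, we obtain a solution of all nonzero rows. The zero rows were checked in $\Sigma_\emptyset$. ∎

*Proof of Theorem 1.* One run takes time $(nd)^{O(k)}(n+m+d)^{O(1)}$. Try $k=0,1,2,\dots$ in turn. A rejection is always correct. After an acceptance, try to shrink the lists to singletons one at a time while keeping acceptance, and test the resulting vector. If this fails, increase $k$. By Lemma 5, the process ends by $k=6w$. ∎

## 4. Integer linear systems with large width

### 4.1. Crossbars in digraphs

A *directed haven of order $k$* in a digraph $G$ assigns to each vertex set $Y$ with $|Y|\le k$ a strong component $\gamma(Y)$ of $G-Y$, so that $Y\subseteq Y'$ implies $\gamma(Y')\subseteq\gamma(Y)$. Relative to $\gamma$, a vertex set $Z$ is

- *$r$-rich* if $Z\cap\gamma(Y)\ne\emptyset$ whenever $|Y|<r$;
- *$r$-anchored* if $|Z\setminus\gamma(Y)|\le|Y|$ whenever $|Y|<r$.

A *linkage* is a family of vertex-disjoint paths. By Menger's theorem, there is a linkage of size $r$ from any $r$-rich set to any other. In an $r$-anchored set, every subset of size $s\le r$ is $s$-rich. Hence any two such subsets are joined by a linkage of size $s$.

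**Lemma 6.** *Let $G$ have a directed haven of order $2k$.*

1. *If $pr\le k$, then some path of $G$ consists of $p$ consecutive disjoint $r$-rich segments.*
2. *$G$ has a $k$-anchored set of size $k$.*

*Proof.* The sets $\gamma(Y)$ with $|Y|\le k$ intersect pairwise, since $\gamma(Y\cup Y')$ lies in both $\gamma(Y)$ and $\gamma(Y')$.

(1) Maintain a path $P$ that meets one of these sets, $\gamma(Y)$, exactly in its last vertex. If $P$ misses another one, $\gamma(Y')$, extend $P$ inside $\gamma(Y)$ until it first reaches $\gamma(Y')$. Eventually $P$ meets all the sets.

Repeatedly cut off a shortest $r$-rich initial segment of $P$. Each such segment misses $\gamma(Y)$ for some $Y$ with $|Y|\le r$. Suppose that the process stops before $p$ segments are found. Then the remainder is not $r$-rich. Taking the union of the witnessing sets, we find that $P$ misses some $\gamma(Y)$ with $|Y|<pr$, a contradiction.

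(2) Let $Z$ be a smallest set that meets all the sets. Then $|Z|>k$, since otherwise it misses $\gamma(Z)$. Let $|Y|\le k$. Any $\gamma(Y')$ with $|Y'|\le k$ that avoids $Y$ lies in $\gamma(Y)$. So $(Z\cap\gamma(Y))\cup Y$ also meets all the sets, and minimality gives $|Z\setminus\gamma(Y)|\le|Y|$. Take any $k$ vertices of $Z$. ∎

A *crossbar of size $t$ and congestion $\kappa$* is a pair $(I,O)$ of $t$-anchored sets of size $t$ with the following property. For every bijection $\pi:I\to O$, there are walks from each $z\in I$ to $\pi(z)$ such that no vertex lies on more than $\kappa$ of them.

**Lemma 7.** *A directed haven of order $2^{31}t^{27}$ has a crossbar of size $t$ and congestion 6.*

*Proof.* Put $N=2^{14}t^{13}$. By Lemma 6, there is a path $P$ consisting of $N$-rich segments $P_1,\dots,P_{4tN}$. Let $z_a$ be the first vertex of $P_{2a}$.

Suppose that $|Y|<N$ and that $Y$ misses $P_{2a-1}\cup P_{2a}$. Then $z_a$ lies on a path of $G-Y$ with both ends in $\gamma(Y)$, so $z_a\in\gamma(Y)$. Hence $Z=\{z_1,\dots,z_{2tN}\}$ is $N$-anchored.

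Split $Z$ into consecutive blocks $I_1,\dots,I_t,O_1,\dots,O_t$ of size $N$. For all $i,j$, fix a linkage of size $N$ from $I_i$ to $O_j$.

*Case 1: any two of these linkages have at most $N^2/t^4$ intersecting pairs of paths.*

Choose one path from each linkage at random. The expected number of intersecting pairs is at most $\binom{t^2}2/t^4<1$, so some choice is pairwise disjoint. Let $I$ consist of the first vertices of the blocks $I_i$, and $O$ of the last vertices of the blocks $O_j$. To go from $I_i$ to $O_j$, follow $P$ within the first block, then the chosen path, then $P$ within the second block. The congestion is at most 2.

*Case 2: two linkages $\mathcal P,\mathcal Q$ have more than $N^2/t^4$ intersecting pairs.*

Put $\Delta=N/(2t^4)$. Repeatedly discard a path that meets fewer than $\Delta$ remaining paths of the other linkage. This loses fewer than $2N\Delta$ pairs, so both linkages remain nonempty.

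Let $s$ be the smaller of their remaining sizes. Take a linkage $\mathcal W$ from the ends of $s$ paths of $\mathcal Q$ to the starts of $s$ paths of $\mathcal P$. For $W\in\mathcal W$, let $Q_W\in\mathcal Q$ precede it and $P_W\in\mathcal P$ follow it.

Define a digraph $G'$ on $\mathcal W$, with loops allowed, by putting an arc $W\to W'$ when $P_W$ meets $Q_{W'}$. It has at most $N$ vertices. Either all its out-degrees or all its in-degrees are at least $\Delta$.

We claim that $G'$ has a directed haven of order $q=\Delta/(8t)=2^{10}t^8$. Reversing arcs preserves strong components, so we may assume the bound on out-degrees. It suffices to find a set $U$ such that, for every $Y$ with $|Y|\le q$, some strong component of $G'-Y$ contains more than half of $U$. These components then form a directed haven.

Start with $U_0=\mathcal W$. If $U_i$ fails because of a set $Y_{i+1}$, let $U_{i+1}$ be a sink strong component of $G'[U_i\setminus Y_{i+1}]$. Then $|U_i|\le N/2^i$, and all out-neighbours of $U_i$ lie in $U_i\cup Y_1\cup\dots\cup Y_i$. For $i\le4t$, this gives
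$$|U_i|\ge\Delta-iq\ge\Delta/2>q,$$
so the next set is well defined. Reaching $i=4t$ would give $2^{4t}\le4t^4$, which is false. The claim follows.

Put $r=2^8t^7$, so that $r^2=4tN$ and $q=4tr$. By Lemma 6, $G'$ has disjoint $r$-rich paths $F_1,\dots,F_t,F'_1,\dots,F'_t$. Given a permutation $\pi$, we choose disjoint paths from $F_i$ to $F'_{\pi(i)}$ one at a time, each with at most $2N/r$ vertices. This is possible because, among $r$ disjoint candidates, fewer than $r/2$ are too long and fewer than $2tN/r=r/2$ meet earlier choices.

Extend these paths to walks from the first vertex of $F_i$ to the last vertex of $F'_{\pi(i)}$. Each vertex of $G'$ lies on at most two of the walks.

Represent $W\in\mathcal W$ by its last vertex, which belongs to $Z$. An arc $W\to W'$ becomes a walk of $G$ inside $P_W\cup Q_{W'}\cup W'$. Each vertex of $G$ lies in $P_W\cup Q_W\cup W$ for at most three $W$. We obtain a crossbar of congestion 6. ∎

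**Lemma 8.** *For even $t\ge2$, a directed haven of order $2t$ has a crossbar of size $t$ and congestion $O(\log^3t)$.*

*Proof.* Let $I=O=Z$ be a $t$-anchored set of size $t$. For any bisection of $Z$, linkages in the two directions realize a permutation $\sigma$ of $Z$ that swaps the halves, with congestion 2.

We choose such permutations in rounds. In each round, a random walk at $v$ stays or moves to $\sigma(v)$ with equal probability. Let $p_v(z)$ be the probability that the walk from $z$ is now at $v$. This matrix is doubly stochastic. Put $\Phi=\sum_v\|p_v-\mathbf1/t\|^2$. One round decreases $\Phi$ by $\frac14\sum_v\|p_v-p_{\sigma(v)}\|^2$.

For a standard Gaussian vector $g$, let $q_v=\langle g,p_v-\mathbf1/t\rangle$. By the Paley–Zygmund inequality, $\sum_vq_v^2\ge\Phi/2$ with probability at least $1/12$. By Gaussian tail bounds, some such $g$ also satisfies $(q_v-q_{v'})^2\le O(\log t)\|p_v-p_{v'}\|^2$ for all $v,v'$.

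Bisect $Z$ at a median $\mu$ of the $q_v$. Since $\sum_vq_v=0$,
$$\sum_v(q_v-q_{\sigma(v)})^2\ge\sum_v(q_v-\mu)^2\ge\Phi/2.$$
Thus $\Phi$ shrinks by a factor $1-\Omega(1/\log t)$. After $T=O(\log^2t)$ rounds, every $p_v(z)$ is at least $1/(2t)$.

Given $\pi$, we use Valiant's two-phase routing. Independently for each $z$, choose a uniform $y\in Z$. Sample the $T$-round walk from $z$ conditioned to end at $y$, and then the one from $y$ conditioned to end at $\pi(z)$.

By the bound $1/(2t)$ and double stochasticity, the expected number of walks at a given vertex of $Z$ at a given time is at most 2. By Chernoff's bound, all these numbers are $O(\log t)$ with probability at least $1/2$. The congestion in $G$ is then $O(T\log t)$. ∎

### 4.2. Cubic patterns in lifts

*Proof of Theorem 2.* Put $t=18h$, and let $\beta$ be a haven of $S$ of order $w(S)-1$. Let $\gamma(Y)$ be the strong component of $\Gamma-Y$ containing $L(\beta(V(Y)))$. This is a directed haven of the same order. Every $\gamma(Y)$ contains three literals of one row, together with their complements.

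Take a crossbar $(I,O)$ of size $t$ and congestion $\kappa$ from Lemma 7 or Lemma 8. Split $I$ into equal parts $I_1,I_2,I_3$, and split $O$ likewise.

We first find triples $(\ell_{a1},\ell_{a2},\ell_{a3})$ for $a=1,\dots,h$. Each consists of distinct literals of one row, and for each $s\in\{1,2,3\}$ there is a linkage of size $h$ from $\{\ell_{1s},\dots,\ell_{hs}\}$ into $I_s$.

The sets that can be linked into $I_s$ are the independent sets of a matroid, namely a gammoid. Suppose that $a<h$ triples have been chosen, and let $F_s$ be the closure of their $s$th literals in this matroid. It has rank $a$, so by Menger's theorem a set $Y_s$ of size $a$ meets all paths from $F_s$ to $I_s$.

Put $Y=Y_1\cup Y_2\cup Y_3$. Since $|Y|<3h$ and $I$ is $t$-anchored, $\gamma(Y)$ meets every $I_s$. It is therefore disjoint from every $F_s$. Any three literals of a row in $\gamma(Y)$ can serve as the next triple.

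The same argument with reversed arcs gives triples $(\ell'_{b1},\ell'_{b2},\ell'_{b3})$, each within a row, and linkages of size $h$ from $O_s$ to $\{\bar\ell'_{1s},\dots,\bar\ell'_{hs}\}$.

Each column of $Q$ joins position $s$ of a positive row $a$ to position $s'$ of a negative row $b$. Use the linkages and the crossbar to route a walk from $\ell_{as}$ to $\bar\ell'_{bs'}$ for every column, and shorten these walks to paths. Every literal lies on at most $\kappa+6$ of the paths.

For each such path $p_0\to\dots\to p_r$, introduce new variables with literals $\lambda_0,\dots,\lambda_r$ lying over $p_0,\dots,p_r$. Take the following rows:

- $\{\bar\lambda_{i-1},\lambda_i\}$ for every arc of every path;
- the three first literals $\lambda_0$, for each positive row of $Q$;
- the three complemented last literals $\bar\lambda_r$, for each negative row of $Q$.

This is a $2(\kappa+6)$-lift of $S$. Contracting $\lambda_0,\dots,\lambda_{r-1}$ on every path, and negating columns where needed, gives $Q$. ∎

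### 4.3. Hardness

A *cubic system* is a list system on the variables of a cubic pattern $Q$ in which the literals of each inequality are contained in a row of $Q$.

Such a system transfers to the lift just constructed. Give every $\lambda_i$ the list of its column, and impose $\lambda_{i-1}\le\lambda_i$. Use $\lambda_0$ in the positive inequalities and $\lambda_r$ in the negative ones. By monotonicity, feasibility is unchanged.

**Lemma 9.** *There are polynomial-time reductions*

1. *from 3-SAT with $h$ clauses to cubic systems of size $O(h)$, with $d=2$, coefficients in $\{0,\pm1\}$ and no lists;*
2. *from $k$-Clique on $N$ vertices to cubic systems of size $\binom k2$, with all numbers polynomial in $N$.*

*Proof.* (1) By the standard splitting of variables, assume that each variable occurs at most three times. Introduce $y_o\in\{0,1\}$ for each occurrence $o$. Require $\sum y_o\ge1$ over each clause, and $y_o+y_{o'}\le1$ for opposite occurrences of one variable.

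The occurrences are the edges of a bipartite graph of maximum degree 3 between clauses and variables. Complete it to a cubic bipartite multigraph, using unconstrained variables for the new edges.

(2) Number the vertices $0,\dots,N-1$. For distinct $i,j\in\{1,\dots,k\}$, introduce $y_{ij}\in\{0,\dots,N-1\}$. For each $i$, order the variables $y_{ij}$ cyclically, and let $y^+_{ij}$ be the successor of $y_{ij}$. For $i<j$, introduce $z_{ij}$ with list $\{Nu+v:uv\text{ is an edge}\}$, and require
$$Ny_{ij}+y_{ji}\ \le\ z_{ij}\ \le\ Ny^+_{ij}+y^+_{ji}.\tag{3}$$
After complementing the $y$-variables, this is a cubic system. A clique gives a solution.

Conversely, (3) implies $y_{ij}\le y^+_{ij}$. If equality holds there, it also implies $y_{ji}\le y^+_{ji}$. By induction on $i$, the values on the $i$th cycle are nondecreasing, and hence equal to a constant $v_i$. Thus $z_{ij}=Nv_i+v_j$, and the $v_i$ form a clique. ∎

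*Proof of Theorem 3.* Bounded width suffices, by Lemma 2(1) and Theorem 1.

Suppose that the width is unbounded. Given $k\ge3$, enumerate $\mathcal C$ until a pattern satisfies the hypothesis of Theorem 2(1) for $h=\binom k2$. Its width and the required lift can be found by exhaustive search, in time that depends only on $k$. Transfer the system of Lemma 9(2) to this lift. A pseudo-polynomial algorithm would then decide $k$-Clique in time $f(k)N^{O(1)}$ for a computable $f$. ∎

*Proof of Theorem 4.* Width is stable by Lemma 2 and sufficient by Theorem 1.

Suppose that width is unbounded on $\{\xi\le s\}$. Merging copies in pairs shows that every 24-lift arises from five successive 2-lifts. By stability and Theorem 2(1), $\xi$ is bounded on all cubic patterns of size at least 2, and hence on their 1-lifts. By sufficiency and Lemma 9(1), 3-SAT is in P. ∎

The polynomial bound in Theorem 2(1) also gives hardness without lists for every class whose width grows polynomially.

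**Corollary 1.** *Let $\varepsilon>0$. Suppose that, for all large $n$, the class $\mathcal C$ contains a pattern with at most $n$ columns and width at least $n^\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, ILS on the 24-lifts of $\mathcal C$ has no polynomial-time algorithm, even for $d=2$ and coefficients in $\{0,\pm1\}$.*

*Proof.* The paths, linkages and triples used for Theorem 2(1) depend only on $S$ and $h$, and have polynomial size. Given them as advice, the routing in Lemma 7 takes polynomial time. Apply Lemma 9(1). ∎

## 5. Discussion

We now turn to $c=1$, where Theorem 3 fails.

**Example 2.** Take all sign vectors on each pair $\{x_i,x_j\}$ and on each triple $\{x_j,y_j,z_j\}$, for $i,j\le r$. After at most $r-2$ deletions, the remaining $x_j$ lie in one hard core, so the width exceeds $r-2$. Yet in a 1-lift, eliminating $y_j$ and $z_j$ only shrinks the list of $x_j$, and leaves a TVPI system.

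One might hope to refine width so as to absorb all such exceptions. Theorem 5 shows that, unless $\mathrm P=\mathrm{NP}$, this would cost the following property.

**Lemma 10.** *For fixed $k\ge1$, one can distinguish $w(S)\le k$ from $w(S)>8k+2$ in polynomial time.*

*Proof.* Test whether there is a set $Z$ of $4k+1$ literals such that, for every $X$ with $|X|\le k$, more than half of $Z$ belongs to one hard core of $S-X$. Such a set defines a haven of order $k$.

Conversely, a haven of order $8k+2$ gives a directed haven as in Section 4.2, with $\gamma(L(X))=L(\beta(X))$. Lemma 6(2) then supplies such a set $Z$. ∎

*Proof of Theorem 5.* Let $G$ be a loopless digraph on $h$ vertices with distinct terminals $s_1,s_2,t_1,t_2$. It is NP-complete to decide whether $G$ has disjoint paths from $s_1$ to $t_2$ and from $s_2$ to $t_1$ [4].

Put $M=3h$. Build a network with vertices $(\tau,i)$ for $0\le\tau\le M(M-1)$ and $1\le i\le M$, and arcs $(\tau-1,i)\to(\tau,i)$. As $\tau$ runs from 1 to $M(M-1)$, let $i_\tau$ cycle through $1,\dots,M-1$. For each such $\tau$, add a new copy of $G$ and the arcs
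$$(\tau-1,i_\tau)\to s_1,\quad(\tau-1,i_\tau+1)\to s_2,\quad t_1\to(\tau,i_\tau),\quad t_2\to(\tau,i_\tau+1).$$
The vertices of the first layer are *sources*, and those of the last layer are *sinks*. Split both layers into consecutive triples.

The pattern has a variable for each vertex and a row $\{\bar x_u,x_v\}$ for each arc $u\to v$. It also has a positive row on each source triple and a negative row on each sink triple. There are $O(h^3)$ columns.

If $G$ is a yes-instance, bubble sort realizes every bijection from sources to sinks by disjoint paths. So every cubic pattern of size $h$ is a contraction of a 1-lift.

Let $\mathcal T$ consist of the patterns built from no-instances. In their networks, two disjoint source–sink paths always keep their order. It remains to solve list systems on their 1-lifts.

Absorb one-variable inequalities into the lists. The vectors that satisfy the arc inequalities form a lattice under minimum and maximum. An *option* of a source triple is an assignment $\alpha$ to it that satisfies its inequalities and is dominated by a lattice vector. Let $F_\alpha$ be the least such vector, which can be found by propagation. The system is feasible if and only if one can choose an option for each source triple so that the maximum of their vectors satisfies the sink inequalities.

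Let $\alpha,\alpha'$ be options of triples $a<a'$, and put $U=\{v:F_\alpha(v)>F_{\alpha'}(v)\}$. Every vertex of $U$ is reachable inside $U$ from triple $a$. Otherwise we could lower $F_\alpha$ to $F_{\alpha'}$ on the unreachable part. This would preserve all arc inequalities and contradict minimality. The same holds with the two options exchanged, and the two sets are disjoint.

Since disjoint paths keep their order, there is a threshold $\theta(\alpha,\alpha')\in\{0,\dots,M\}$ such that $F_\alpha\ge F_{\alpha'}$ on the sinks up to $\theta$, and $F_\alpha\le F_{\alpha'}$ on the later sinks. Fix one threshold for each pair.

Given one option per triple, take a minimal subsequence with the following two properties:

- it retains the first and last options;
- on the sinks, each omitted option is dominated by the maximum of its two retained neighbours.

The thresholds of consecutive retained pairs increase, since otherwise the middle option could be omitted. Conversely, whenever such thresholds are nondecreasing, the maximum between two successive thresholds is attained by the corresponding retained option.

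We can therefore scan the sinks by dynamic programming. A state records the current option $\alpha$, the number $j$ of sinks read, and the last two values read. There are two moves.

- Read the next sink value from $F_\alpha$, and check the inequalities if a sink triple is complete.
- Pass to an option $\alpha'$ of a later triple, provided that $j=\theta(\alpha,\alpha')$ and every skipped triple has an option dominated by $\max(F_\alpha,F_{\alpha'})$ on the sinks.

The system is feasible exactly when these moves lead from the first triple with $j=0$ to the last triple with $j=M$. The number of states is polynomial in $h$ and $d$. ∎

Three questions remain open here. We do not know the least $c$ for which Theorem 3 holds, whether lists can be omitted from that theorem, or whether the factor $n^{O(w)}$ in Theorem 1 can be replaced by a function of $w$ alone. Also, since lifts may repeat rows, the classification does not cover tractability that depends on the number of rows.
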